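\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Limits of Correlation Matching in\\ Omnibus Joint Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

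\begin{document}
\maketitle

\begin{abstract}
An Omnibus embedding distorts the correlation between the networks that it embeds. The \texttt{corr2Omni} algorithm of Pantazis, Trosset, Frost, Priebe and Lyzinski reduces this distortion by minimizing a stress function over the subclass of weighted OMNI (WOMNI) matrices. Their work leaves open how small the stress can be, and whether fully general Omnibus matrices would do better. We address both questions for a large number of networks whose inherent correlation is flat or of short range. First, we give a necessary and sufficient condition under which every generalized Omnibus matrix can be replaced by a WOMNI matrix that induces asymptotically no more correlation on almost every pair. For a network time series with correlations $\varrho^{|s-t|}$, the condition holds exactly when $\varrho\leq\sqrt{34}/4-1\approx0.4577$. Second, we solve the stress minimization asymptotically. An explicit WOMNI matrix attains $0.9501$ times the stress of classical OMNI. No WOMNI matrix does better, and under the condition above no generalized Omnibus matrix does better. In particular, for many independent networks, no choice of Omnibus weights improves on the classical stress by as much as five percent.
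\end{abstract}

\section{Introduction}
\label{sec:intro}

The Omnibus (OMNI) embedding of \cite{levin} places $m$ vertex-aligned networks in one Euclidean space, so that they can be compared without pairwise alignment. Its statistical cost has been studied through the bias it creates for heterogeneous networks \cite{draves} and through the correlation it creates between embedded networks \cite{importance}. The latter work introduced a large family of generalized Omnibus matrices and computed the correlation induced by each of them.

Pantazis et al.\ \cite{source} turned that computation into a design problem. For the subclass of WOMNI matrices, they bounded the induced correlation when both it and the inherent correlation are flat (the same for all pairs). For arbitrary inherent correlation, they proposed \texttt{corr2Omni}, a local search over WOMNI matrices that reduces the stress between the inherent and induced correlations. They close by pointing to the general Omnibus class as a source of better constructions, and by noting the lack of theory for the algorithm and its objective. We are not aware of later work on these points, which we phrase as two questions.
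\begin{itemize}
\item[i.] For which inherent correlations can a generalized Omnibus matrix decorrelate the networks in a way that no WOMNI matrix can?
\item[ii.] How far below the stress of classical OMNI can any choice of weights go?
\end{itemize}
We study these questions for large $m$ and short-range inherent correlation. The answer to the first is governed by a single number $\gamma\in[1,2)$ computed from the correlation matrix. Up to constant factors, the advantage of the general class is $\gamma-1$ (Theorem \ref{thm:gap}), and for comparisons with a control network we compute it exactly (Theorem \ref{thm:control}). For the second, we find the optimal stress and weights that attain it. This is the optimum over WOMNI matrices for every $\gamma$, and over all generalized Omnibus matrices when $\gamma=1$ (Theorem \ref{thm:stress}). Some condition on $\gamma$ is needed for the last statement (Theorem \ref{thm:sep}). None of our bounds requires the induced correlation to be flat.

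\subsection{Omnibus Embeddings}
\label{sec:omni}

Let $\bA^{(1)},\ldots,\bA^{(m)}$ be $n\times n$ adjacency matrices. We write $e_1,\ldots,e_m$ for the standard basis of $\R^m$, $\one_T$ for the indicator vector of $T\subseteq[m]$, and $x_+=\max(x,0)$.

\begin{defn}[Generalized Omnibus matrix \cite{importance,source}]
\label{def:gen}
Let $\bC=(c_{k,\ell})_{k,\ell\in[m]}$ be an array of probability vectors in $\R^m$ with $c_{k,\ell}=c_{\ell,k}$, and let $p_k=\frac1m\sum_\ell c_{k,\ell}$. Suppose that
\begin{equation}
\label{eq:dom}
p_k(q)<p_k(k)\qquad\text{for all }q\neq k.
\end{equation}
The generalized Omnibus matrix with weights $\bC$ has blocks $\fM_{k,\ell}=\sum_q c_{k,\ell}(q)\bA^{(q)}$. The set of all such weights is denoted by $\cG$.
\end{defn}

\noindent In the notation of \cite{source}, $p_k(q)=\alpha(k,q)/m$. The WOMNI class $\cW\subset\cG$ consists of the weights with
$$c_{k,k}=e_k,\qquad c_{k,\ell}=\omega_{k,\ell}e_k+\omega_{\ell,k}e_\ell\quad(k\neq\ell),$$
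where $\omega_{k,\ell}\geq0$ and $\omega_{k,\ell}+\omega_{\ell,k}=1$. For such weights, Eq.\ (\ref{eq:dom}) says that each $k$ has $\omega_{k,\ell}>0$ for some $\ell$. Classical OMNI is the choice $\omega_{k,\ell}=1/2$.

The embedding is the adjacency spectral embedding of $\fM$. In the Joint Random Dot Product Graph (JRDPG) model of \cite{importance}, the networks share their latent positions. Given these positions, distinct vertex pairs are independent, and corresponding edges of networks $s$ and $t$ have correlation $\rho_{s,t}$. Let $\bR=[\rho_{s,t}]$. The central limit theorem of \cite{importance} (see \cite[Theorem 1]{source}) identifies the correlation induced between networks $s$ and $t$, as $n\to\infty$, to be
\begin{equation}
\label{eq:r}
\fr_{s,t}(\bC)=1-\tfrac12(p_s-p_t)^T\bR\,(p_s-p_t).
\end{equation}
As in \cite{source}, our results are deterministic statements about Eq.\ (\ref{eq:r}), which we take as a definition.

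\begin{defn}[Range of the inherent correlation]
\label{def:range}
We say that $\bR$ has baseline $\rho\in[0,1)$ and range $\Lambda$ if
$$\bR=\rho\,\mathbf J_m+(1-\rho)\bK,\qquad \Lambda=\max_k\sum_qK_{k,q},$$
where $\mathbf J_m$ is the all-ones matrix and $\bK$ is positive semidefinite with nonnegative entries and unit diagonal.
\end{defn}

\noindent Flat inherent correlation is the case $\bK=\mathbf I_m$, $\Lambda=1$. Section \ref{sec:models} gives other models in which $\Lambda$ stays bounded as $m$ grows.

Throughout, $\bR$ is as in Definition \ref{def:range} and $m\geq20\Lambda$. All constants implied by $O(\cdot)$ are absolute, and $\avg$ denotes the average over all $(s,t)\in[m]^2$. Put $\langle x,y\rangle_K=x^T\bK y$, with associated seminorm $\|\cdot\|_K$, and
$$N_k=\|p_k\|_K\in(0,1],\qquad D_{s,t}=\tfrac12\|p_s-p_t\|_K^2.$$
The entries of $p_s-p_t$ sum to zero and $\langle p_s,p_t\rangle_K\geq0$, so
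\begin{equation}
\label{eq:D}
1-\fr_{s,t}=(1-\rho)D_{s,t},\qquad D_{s,t}\leq\tfrac12(N_s^2+N_t^2)\leq1.
\end{equation}
Thus $\fr_{s,t}\geq\rho$. Since $\avg K_{s,t}\leq\Lambda/m$, almost all pairs have $\rho_{s,t}$ close to $\rho$ when $m$ is large. For those pairs, matching the inherent correlation amounts to making $\fr_{s,t}$ small.

\section{Generalized versus weighted OMNI}
\label{sec:compare}

We make question i.\ precise through the quantity
$$\gap(\bR)=\sup_{\bC\in\cG}\ \inf_{\bW\in\cW}\ \avg\big(\fr_{s,t}(\bW)-\fr_{s,t}(\bC)\big)_+.$$
If the gap is small, then restricting to $\cW$ costs little under every loss that averages an increasing Lipschitz function of each $\fr_{s,t}$. The function may vary from pair to pair.

\subsection{Scores of WOMNI matrices}

A WOMNI matrix is a fractional tournament in which network $k$ wins the share $\omega_{k,\ell}$ of block $(k,\ell)$. We call
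$$z_k=p_k(k)=\frac1m\Big(1+\sum_{\ell\neq k}\omega_{k,\ell}\Big)$$
the \emph{score} of $k$, and we write $h(x,y)=\sqrt{(x^2+y^2)/2}$ and $h_{s,t}=h(z_s,z_t)$. The scores nearly determine the induced correlation.

\begin{lemma}
\label{lem:scores}
For $\bW\in\cW$ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{k\in U}z_k\geq |U|(|U|+1)/(2m)$ for all $U\subseteq[m]$, with equality for $U=[m]$.
\item[(b)] $\sum_k\phi(z_k)\leq\sum_k\phi(k/m)$ for every convex $\phi$ on $[0,1]$, and $\avg(1/h_{s,t})\leq6$.
\item[(c)] $|D_{s,t}-h_{s,t}^2+K_{s,t}z_sz_t|\leq3\Lambda/m$ for all $s,t$.
\end{enumerate}
\end{lemma}

\noindent Part (a) is the easy direction of the Landau--Moon description of score sequences \cite{landau,moon}. Its equality case also appears in \cite{source}. The proof is in Appendix \ref{app:scores}.

\subsection{Correlation bounds}

A generalized Omnibus matrix has an option that a WOMNI matrix lacks: it can fill block $(k,\ell)$ with networks other than $k$ and $\ell$. Such weight can increase both $N_k$ and $N_\ell$. On the other hand, Eq.\ (\ref{eq:dom}) limits how much of it any one network can carry, so it is useful only if it can be spread over a strongly correlated group. The following index measures whether such a group exists.

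\begin{defn}[Sharing index]
For $T\subseteq[m]$ let $K(T)=\sum_{q,q'\in T}K_{q,q'}$. The sharing index of $\bK$ is
$$\gamma=\max_{T\subseteq[m]}\frac{2\sqrt{1+K(T)}}{2+|T|}.$$
\end{defn}

\noindent The empty set gives $\gamma\geq1$, and $K(T)\leq|T|^2$ gives $\gamma<2$. Moreover,
\begin{equation}
\label{eq:crit}
\gamma=1\quad\Longleftrightarrow\quad\sum_{q,q'\in T,\ q\neq q'}K_{q,q'}\leq\frac{|T|^2}4\quad\text{for every }T\subseteq[m].
\end{equation}
Our main tool is a procedure that rounds arbitrary weights to WOMNI weights.

\begin{theorem}
\label{thm:round}
For every $\bC\in\cG$ there is a $\bW\in\cW$, computable in $O(m^3)$ operations, whose scores satisfy
\begin{equation}
\label{eq:round}
z_k^2\geq\gamma^{-2}N_k(\bC)^2-\frac{8\Lambda^2}m\qquad\text{for all }k.
\end{equation}
Consequently, for all $s,t$,
\begin{equation}
\label{eq:roundr}
1-\fr_{s,t}(\bW)\geq\frac{1-\fr_{s,t}(\bC)}{\gamma^2}-(1-\rho)\Big(K_{s,t}+\frac{11\Lambda^2}m\Big).
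\end{equation}
\end{theorem}

\noindent For flat inherent correlation, this gives $\fr_{s,t}(\bW)\leq\fr_{s,t}(\bC)+11/m$ on all pairs at once. The proof is in Appendix \ref{app:round}. Our next result shows that $\gamma=1$ is exactly the condition under which nothing is lost.

\begin{theorem}
\label{thm:gap}
With notation as above,
$$\frac{\gamma-1}{640}-O\Big(\frac\Lambda m\Big)\ \leq\ \frac{\gap(\bR)}{1-\rho}\ \leq\ 2(\gamma-1)+\frac{12\Lambda^2}m.$$
In particular, if $\rho$ is fixed and $\Lambda=o(\sqrt m)$, then $\gap(\bR)\to0$ if and only if $\gamma\to1$.
\end{theorem}

\subsection{Matrices that no WOMNI matrix can match}
\label{sec:share}

The lower bound in Theorem \ref{thm:gap} comes from the following construction. Fix a set $T$ attaining $\gamma$ and let $L=|T|$. From $\gamma\geq1$ we get $L^2/4\leq K(T)\leq\Lambda L$, and so $L\leq4\Lambda\leq m/5$.

\begin{lemma}
\label{lem:share}
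Let $U\subseteq[m]\setminus T$ with $|U|\geq2$. Let $\bW\in\cW$ have scores $z_k$ and satisfy $c_{k,t}=e_t$ for all $k\in U$, $t\notin U$. Form $\bC$ from $\bW$ by setting, for distinct $k,\ell\in U$,
$$c_{k,\ell}=\theta\one_T+\frac{1-L\theta}2(e_k+e_\ell),\qquad\theta=\frac{1-1/m}{L+2}.$$
Then $\bC\in\cG$, the vectors $p_t$ with $t\notin U$ are unchanged, and under $\bC$,
$$N_k\geq\frac{\gamma|U|}{2m}-\frac2m\quad(k\in U),\qquad D_{s,t}\geq\frac{N_s^2+z_t^2}2-\epsilon_{s,t}\quad(s\in[m],\ t\notin U).$$
Here $\epsilon_{s,t}=(\bK p_s)(t)+\Lambda/m$, and $\frac1m\sum_t\epsilon_{s,t}\leq2\Lambda/m$ for every $s$.
\end{lemma}

\noindent The constant $1/640$ in Theorem \ref{thm:gap} is not optimized, and the effect of this construction on a particular design goal can be large. Suppose that network 1 is a control that is to be compared with each of the others.

\begin{theorem}
\label{thm:control}
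If $K_{1,t}=0$ for all $t\neq1$, then
\begin{align*}
\inf_{\bW\in\cW}\max_{t\neq1}\fr_{1,t}(\bW)&=\rho+(1-\rho)\,\frac38+O\Big(\frac\Lambda m\Big),\\
\inf_{\bC\in\cG}\max_{t\neq1}\fr_{1,t}(\bC)&=\rho+(1-\rho)\,\frac{4-\gamma^2}8+O\Big(\frac{\Lambda^2}m\Big).
\end{align*}
\end{theorem}

\noindent Lemma \ref{lem:share} and Theorems \ref{thm:gap} and \ref{thm:control} are proved in Appendix \ref{app:gap}.

\subsection{The threshold in standard models}
\label{sec:models}

\begin{itemize}
\item (Weak correlation) If every off-diagonal entry of $\bK$ is at most $1/4$, then $\gamma=1$ by Eq.\ (\ref{eq:crit}). This covers independent networks and flat inherent correlation.

\item (Time series) The Forward Propagation model of \cite{importance} with constant parameter $\varrho\in[0,1)$ has $\rho=0$, $K_{s,t}=\varrho^{|s-t|}$ and $\Lambda\leq(1+\varrho)/(1-\varrho)$. In this model,
$$\lim_{m\to\infty}\gap(\bR)=0\quad\Longleftrightarrow\quad\varrho\leq\varrho_c:=\frac{\sqrt{34}}4-1\approx0.4577.$$
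To see this, note that among sets of size $L$ the sum in Eq.\ (\ref{eq:crit}) is largest for consecutive indices, where it equals $E_L=2\sum_{j=1}^{L-1}(L-j)\varrho^j$. The inequality $E_3=4\varrho+2\varrho^2\leq9/4$ is equivalent to $\varrho\leq\varrho_c$. When it fails, $\gamma-1$ is bounded below independently of $m$. When it holds, $\varrho<0.46$, and then $E_2<0.92$, $E_4<3.81$, $E_5<5.43$, $E_6<7.10$, and $E_L\leq2L\varrho/(1-\varrho)<7L/4$ for $L\geq7$. Each of these is at most $L^2/4$, so $\gamma=1$.

Well above the threshold the gain is substantial. At $\varrho=0.9$, ten consecutive indices give $\gamma^2>2$. If an independent control is added, its correlation with every network of a long series can be pushed below $1/4$, while WOMNI matrices stop at $3/8$.

\item (Test--retest data) Let $\bK$ be block diagonal, with $b\geq2$ scans per subject and within-subject entries $\kappa$. Then $\gamma=1$ if and only if $\kappa\leq b/(4(b-1))$. Necessity follows by taking $T$ to be one block. For sufficiency, a set meeting the blocks in $L_1,L_2,\ldots\leq b$ indices has $\kappa\sum_iL_i(L_i-1)\leq\sum_iL_i^2/4\leq|T|^2/4$. With three scans per subject, as in the connectome experiment of \cite{source}, the threshold is $3/8$.
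\end{itemize}

\section{The optimum of the Corr2OMNI problem}
\label{sec:stress}

The Corr2OMNI problem of \cite[Section 3]{source}, with all pairs weighted equally, is to minimize
$$S(\bC)=\frac{\sum_{s<t}\big(\sqrt{1-\rho_{s,t}}-\sqrt{1-\fr_{s,t}(\bC)}\big)^2}{\sum_{s<t}(1-\rho_{s,t})}.$$
We have divided their stress by a constant that does not depend on $\bC$. Classical OMNI has $p_s-p_t=(e_s-e_t)/2$, and hence $S=1/4$ for every $\bR$.

By Lemma \ref{lem:scores}, the stress of a WOMNI matrix should be close to
$$\cE(\mu)=\iint\big(1-h(x,y)\big)^2\,d\mu(x)\,d\mu(y),$$
where $\mu$ is the empirical distribution of its scores. The benefit of this change of variable is that $\cE$ is convex in $\mu$, so a global optimum can be certified. For $\tau\in[0,1]$, let $\mu_\tau$ be Lebesgue measure on $[0,\tau]$ together with an atom of mass $1-\tau$ at $(1+\tau)/2$.

\begin{lemma}
\label{lem:var}
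The function $\tau\mapsto\cE(\mu_\tau)$ has a unique minimizer $\tau_*\approx0.1937$, with minimum value $\sigma_*\approx0.23753$. The score distribution $\mu$ of every $\bW\in\cW$ satisfies $\cE(\mu)\geq\sigma_*-O(1/m)$.
\end{lemma}

\noindent Distributions of the form $\mu_\tau$ are known as upper censorship in Bayesian persuasion \cite{kmz}. After linearizing $\cE$, our proof uses the convex majorant certificate from that literature \cite{dm}. Appendix \ref{app:var} contains the proof and closed forms from which the two constants are evaluated.

To realize $\mu_{\tau_*}$, order the networks arbitrarily and define $\bW^*\in\cW$ through its blocks above the diagonal:
\begin{equation}
\label{eq:Wstar}
\fM_{k,\ell}=\begin{cases}
\bA^{(\ell)}&\text{if }k\leq\tau_*m\text{ and }\ell\geq3,\\[2pt]
\frac12\big(\bA^{(k)}+\bA^{(\ell)}\big)&\text{otherwise},
\end{cases}\qquad k<\ell.
\end{equation}
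About $81\%$ of the networks are combined with one another as in classical OMNI, and each of the others concedes its blocks to all later networks. The exception at block $(1,2)$ only serves to keep Eq.\ (\ref{eq:dom}) strict.

\begin{theorem}
\label{thm:stress}
The weights in Eq.\ (\ref{eq:Wstar}) satisfy $S(\bW^*)=\sigma_*+O(\Lambda/m)$, and every $\bW\in\cW$ satisfies $S(\bW)\geq\sigma_*-O(\Lambda/m)$. Every $\bC\in\cG$ satisfies
$$S(\bC)\geq\Big(\sqrt{\sigma_*}-\frac{\gamma-1}{\sqrt3}\Big)_+^2-O\Big(\frac{\Lambda^2}m\Big).$$
In particular, if $\gamma=1$ then $\inf_{\bC\in\cG}S(\bC)=\sigma_*+O(\Lambda^2/m)$.
\end{theorem}

\noindent Since $4\sigma_*\approx0.9501$, classical OMNI is asymptotically suboptimal, but by less than five percent. This limits \texttt{corr2Omni} for every inherent correlation with $\Lambda=o(m)$. When $\gamma=1$ and $\Lambda=o(\sqrt m)$, it also limits every extension of the algorithm to the full class $\cG$. The proof is in Appendix \ref{app:stress}.

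For larger $\gamma$, the general class does achieve lower stress (see Appendix \ref{app:sep}).

\begin{theorem}
\label{thm:sep}
\begin{enumerate}
\item[(a)] If $\gamma^2>4/3$, then some $\bC\in\cG$ has $S(\bC)\leq\sigma_*-\varepsilon^3+O(\Lambda/m)$, where $\varepsilon>0$ depends only on $\gamma$ and increases with it.
\item[(b)] Let $g\geq3$, and let $m\geq20g^2$ be a multiple of $g$. For any latent position distribution there is a JRDPG model with $\rho=0$ and $\Lambda<2g$ in which some $\bC\in\cG$ has $S(\bC)=(1-1/\sqrt3)^2+O(1/g)$.
\end{enumerate}
\end{theorem}

\noindent Part (a) applies to the time series model whenever $\varrho\geq0.7$ (take five consecutive indices), although the gain that we prove is numerically very small. In part (b), $(1-1/\sqrt3)^2\approx0.1786$, which is more than $28\%$ below the classical stress.

\section{Conclusion and future work}

For short-range inherent correlation, the restriction of \cite{source} to WOMNI matrices is asymptotically free exactly when the sharing index tends to one. When $\gamma=1$, the Corr2OMNI problem has the explicit asymptotic solution in Eq.\ (\ref{eq:Wstar}). The problem of recovering general weights from their row sums, raised in \cite{source}, can then be bypassed at a cost of $O(\Lambda^2/m)$ in stress.

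Our bounds are informative only for large $m$. They do not limit what \texttt{corr2Omni} can gain on the collections of at most $30$ networks studied in \cite{source}, nor do they cover long-range correlation or targets other than $\bR$. The threshold in Theorem \ref{thm:gap} is sharp for the pairwise comparison, but for the stress alone our results leave the window $1<\gamma^2\leq4/3$ open. For time series, it would be interesting to know where in $[\varrho_c,0.7]$ the general class first lowers the stress. Finally, $\bW^*$ gives its first few networks very little weight in their own rows. This suggests adding a lower bound on each $p_k(k)$ to the design problem when every network matters for the subsequent inference.

\appendix
\section{Proofs}

We begin with the facts about scores and the rounding procedure. We then analyze the construction of Section \ref{sec:share}, and finish with the results on stress.

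\subsection{Proof of Lemma \ref{lem:scores}}
\label{app:scores}

Each diagonal block indexed by $U$, and each unordered pair in $U$, contributes $1$ to $m\sum_{k\in U}z_k$. There are no other contributions when $U=[m]$. This proves (a).

By (a), the vector of scores is majorized by $(1/m,2/m,\ldots,1)$, and the first claim in (b) is the Hardy--Littlewood--P\'olya inequality \cite{hlp}. Also by (a), the $j$-th smallest score is at least $(j+1)/(2m)$. Since $h_{s,t}\geq\max(z_s,z_t)/\sqrt2$,
$$\avg\frac1{h_{s,t}}\leq\sqrt2\sum_{j=1}^m\frac{2j-1}{m^2}\cdot\frac{2m}{j+1}\leq4\sqrt2<6.$$

For (c), every entry of $p_k-z_ke_k$ lies in $[0,1/m]$. Hence $p_s-p_t=z_se_s-z_te_t+v$ with $\|v\|_\infty\leq1/m$, so that $\|v\|_1\leq1$ and $\|\bK v\|_\infty\leq\Lambda/m$. It follows that
$$\big|2D_{s,t}-\|z_se_s-z_te_t\|_K^2\big|\leq2|\langle z_se_s-z_te_t,v\rangle_K|+\|v\|_K^2\leq5\Lambda/m.$$
Finally, $\|z_se_s-z_te_t\|_K^2=2h_{s,t}^2-2K_{s,t}z_sz_t$. \qed

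\subsection{Proof of Theorem \ref{thm:round} (Rounding)}
\label{app:round}

We first bound each $N_k$ by a linear function of the weights in block row $k$. We then show that the demands which rows $k$ and $\ell$ place on their common block can almost be met together.

For $k\in[m]$ let $g_k(q)=\langle e_q,p_k\rangle_K/N_k$, which lies in $[0,1]$ by the Cauchy--Schwarz inequality. Define
$$w_k(k)=1,\qquad w_k(q)=\min\Big\{\frac12+K_{k,q},\ g_k(q)\Big\}\quad(q\neq k).$$
Then $0\leq w_k(q)\leq1$. Since $\sum_q(\bK p_k)(q)\leq\Lambda$ and $N_k\leq1\leq\Lambda$,
\begin{equation}
\label{eq:wsum}
\sum_qw_k(q)\leq1+\frac\Lambda{N_k}\leq\frac{2\Lambda}{N_k}.
\end{equation}

\medskip\noindent\emph{Step 1: the linear bound.} We claim that
\begin{equation}
\label{eq:linear}
N_k\leq\gamma\sum_qw_k(q)p_k(q).
\end{equation}
First, for every $y\in[0,1]^m$,
\begin{equation}
\label{eq:cube}
\sqrt{1+\|y\|_K^2}\leq\gamma\Big(1+\frac12\sum_qy(q)\Big).
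\end{equation}
Indeed, the left side is convex in $y$ and the right side is affine, and at the vertices $y=\one_T$ of the cube the inequality holds by the definition of $\gamma$.

Let $x=p_k(k)$ and $H=\{q\neq k:g_k(q)\geq\frac12+K_{k,q}\}$, and let $b$ agree with $p_k$ on $H$ and vanish elsewhere. Outside $H\cup\{k\}$ we have $w_k=g_k$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:split}
N_k=\sum_qg_k(q)p_k(q)\leq\|xe_k+b\|_K+\sum_{q\notin H\cup\{k\}}w_k(q)p_k(q).
\end{equation}
Now $\|xe_k+b\|_K^2=x^2+\|b\|_K^2+2x\langle e_k,b\rangle_K$, and $b/x\in[0,1]^m$ by Eq.\ (\ref{eq:dom}). Applying Eq.\ (\ref{eq:cube}) to $b/x$ gives
\begin{align*}
\|xe_k+b\|_K&\leq\sqrt{x^2+\|b\|_K^2}+\langle e_k,b\rangle_K\\
&\leq\gamma x+\sum_{q\in H}\Big(\frac\gamma2+K_{k,q}\Big)p_k(q)\ \leq\ \gamma\sum_{q\in H\cup\{k\}}w_k(q)p_k(q).
\end{align*}
Together with Eq.\ (\ref{eq:split}) and $\gamma\geq1$, this proves Eq.\ (\ref{eq:linear}).

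\medskip\noindent\emph{Step 2: the rounded weights.} Let $a_k(q)=(2w_k(q)-1)_+\in[0,1]$, and note that $a_k(q)\leq2K_{k,q}$ for all $q$, including $q=k$. For $k\neq\ell$ put
$$y_{k,\ell}=\sum_qc_{k,\ell}(q)\,w_k(q)\big(1-a_\ell(q)\big),\qquad\omega_{k,\ell}=\frac{1+y_{k,\ell}-y_{\ell,k}}2.$$
All of these numbers can be computed in $O(m^3)$ operations. For $u,v\in[0,1]$ we have
$$u\big(1-(2v-1)_+\big)+v\big(1-(2u-1)_+\big)\leq1.$$
This is clear if $u,v\leq1/2$. If $v\leq1/2<u$, the left side is $u+2v(1-u)\leq1$, and the case $u\leq1/2<v$ is symmetric. If $u,v>1/2$, the left side is $1-(2u-1)(2v-1)$. Because $c_{k,\ell}=c_{\ell,k}$ is a probability vector, we conclude that $y_{k,\ell}+y_{\ell,k}\leq1$. Hence $\omega_{k,\ell}\geq y_{k,\ell}\geq0$, and clearly $\omega_{k,\ell}+\omega_{\ell,k}=1$.

We must also check Eq.\ (\ref{eq:dom}) for the new weights. For $\bC$, that condition gives $p_k(k)>1/m$, so $c_{k,\ell}(k)>0$ for some $\ell\neq k$. As $a_k(k)=1$, this forces $y_{\ell,k}<1$ and so $\omega_{k,\ell}>0$. Thus the $\omega_{k,\ell}$ define an element $\bW$ of $\cW$.

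\medskip\noindent\emph{Step 3: the scores.} Using $\sum_qc_{k,k}(q)w_k(q)\leq1$, and then Eqs.\ (\ref{eq:linear}) and (\ref{eq:wsum}),
\begin{align*}
mz_k\geq1+\sum_{\ell\neq k}y_{k,\ell}
&\geq\sum_\ell\sum_qc_{k,\ell}(q)w_k(q)-\sum_qw_k(q)\sum_\ell2K_{\ell,q}\\
&\geq\frac{mN_k}\gamma-\frac{4\Lambda^2}{N_k}.
\end{align*}
Eq.\ (\ref{eq:round}) follows from $z_k^2\geq v^2+2v(z_k-v)$ with $v=N_k/\gamma$. Lemma \ref{lem:scores}(c) and Eq.\ (\ref{eq:D}) now give
\begin{equation}
\label{eq:roundD}
D_{s,t}(\bW)\geq h_{s,t}^2-K_{s,t}-\frac{3\Lambda}m\geq\gamma^{-2}D_{s,t}(\bC)-K_{s,t}-\frac{11\Lambda^2}m,
\end{equation}
which is Eq.\ (\ref{eq:roundr}). \qed

\subsection{Proofs of Lemma \ref{lem:share} and Theorems \ref{thm:gap} and \ref{thm:control}}
\label{app:gap}

\subsubsection{Proof of Lemma \ref{lem:share}}

Let $u=|U|$. The new $c_{k,\ell}$ are probability vectors, symmetric in $k$ and $\ell$, and the block rows outside $U$ are untouched. For $k\in U$,
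$$mp_k(k)=1+(u-1)\frac{1-L\theta}2,\qquad mp_k(q)=1+(u-1)\theta\quad(q\in T),$$
and $mp_k(q)\leq1$ for all other $q$. Since $(1-L\theta)/2>\theta>0$, Eq.\ (\ref{eq:dom}) holds. Moreover $p_k\geq\frac{u-1}m\theta(e_k+\one_T)$ entrywise. As $\bK$ has nonnegative entries,
$$N_k\geq\frac{u-1}m\,\theta\sqrt{1+K(T)}=\frac\gamma2\cdot\frac{u-1}m\Big(1-\frac1m\Big)\geq\frac{\gamma u}{2m}-\frac2m.$$
For $t\notin U$ we have $N_t\geq z_t$ and $p_t\leq e_t+\frac1m\one_{[m]}$ entrywise. Hence $\langle p_s,p_t\rangle_K\leq\epsilon_{s,t}$, which gives the bound on $D_{s,t}$. The last claim follows from $\sum_t(\bK p_s)(t)\leq\Lambda$. \qed

\medskip
In the next two proofs, $\bW_U$ denotes the WOMNI weights with $c_{k,t}=e_t$ for $k\in U$, $t\notin U$, and with all other blocks classical. Each $t\notin U$ has score $(m+|U|+1)/(2m)$. We write $\bC_U$ for the result of applying Lemma \ref{lem:share} to $\bW_U$.

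\subsubsection{Proof of Theorem \ref{thm:gap}}

The upper bound follows from Eq.\ (\ref{eq:roundD}), since $D_{s,t}(\bC)\leq1$, $1-\gamma^{-2}\leq2(\gamma-1)$ and $\avg K_{s,t}\leq\Lambda/m$.

For the lower bound, choose $U\subseteq[m]\setminus T$ of size $\lfloor m/2\rfloor$. Under $\bC_U$ we have $N_k\geq\gamma/4-O(1/m)$ for $k\in U$, and $N_t\geq p_t(t)\geq3/4$ for $t\notin U$.

Let $\bW\in\cW$ be arbitrary. Let $X$ be the $\bW$-score of a uniformly random element of $U$, and let $Y,Y'$ be the $\bW$-scores of uniformly random elements of $[m]\setminus U$, all three independent. Put $\xi=\frac9{16}-Y^2$ and $\xi'=\frac9{16}-(Y')^2$. Up to $O(1/m)$, a quarter of the pairs $(s,t)$ have no index in $U$, and half have exactly one. By Lemmas \ref{lem:scores}(c) and \ref{lem:share},
\begin{equation}
\label{eq:twoterms}
\avg\big(D_{s,t}(\bC_U)-D_{s,t}(\bW)\big)_+\geq\frac18\E(\xi+\xi')_++\frac14\E\Big(\frac{\gamma^2}{16}-X^2+\xi\Big)_+-O\Big(\frac\Lambda m\Big).
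\end{equation}
We show that $\bW$ cannot make both terms small. Let $\eta=\E(\frac34-Y)_+$, $P=\E\xi_+$ and $M=\E(-\xi)_+$. Lemma \ref{lem:scores}(a) gives $\E Y\leq\frac34+O(1/m)$ and $\E X+\E Y=1+O(1/m)$. The first of these implies $\E(Y-\frac34)_+\leq\eta+O(1/m)$. Since $\xi=(\frac34-Y)(\frac34+Y)$ with $0\leq Y\leq1$, and since $\E Y\geq\frac34-\eta$, we obtain
$$P\geq\tfrac34\eta,\qquad M\leq\tfrac74\eta+O(1/m),\qquad\E X\leq\tfrac14+\eta+O(1/m).$$
Let $\pi=\mathbb P(\xi>0)$. When both $\xi$ and $\xi'$ are positive, $(\xi+\xi')_+=\xi+\xi'$. When exactly one is positive, we use $(\xi+\xi')_+\geq\frac3{10}(\xi+\xi')$. Therefore
\begin{align*}
\E(\xi+\xi')_+&\geq2\pi P+\tfrac35\big((1-\pi)P-\pi M\big)\\
&=\tfrac35P+\tfrac\pi5(7P-3M)\ \geq\ \tfrac9{20}\eta-O(1/m).
\end{align*}
For the second term, $(\gamma^2/16-X^2)_+\geq\frac14(\gamma/4-X)$, so
$$\E\Big(\frac{\gamma^2}{16}-X^2+\xi\Big)_+\geq\frac14\Big(\frac\gamma4-\E X\Big)-M\geq\frac{\gamma-1}{16}-2\eta-O(1/m).$$
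The second term in Eq.\ (\ref{eq:twoterms}) is nonnegative, so we may lower its coefficient to $1/40$. The right side of Eq.\ (\ref{eq:twoterms}) is then at least
$$\frac{9\eta}{160}+\frac{\gamma-1}{640}-\frac\eta{20}-O\Big(\frac\Lambda m\Big)\geq\frac{\gamma-1}{640}-O\Big(\frac\Lambda m\Big).$$
Eq.\ (\ref{eq:D}) completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:control}}

By Eq.\ (\ref{eq:D}), we must show that the supremum of $\min_{t\neq1}D_{1,t}$ is $\frac58+O(\Lambda/m)$ over $\cW$ and $\frac12+\frac{\gamma^2}8+O(\Lambda^2/m)$ over $\cG$.

By Lemma \ref{lem:scores}(a), every element of $\cW$ has some $t\neq1$ with $z_t\leq\frac12+O(1/m)$. Lemma \ref{lem:scores}(c) and $z_1\leq1$ then give the upper bound over $\cW$. Applying the same observation to the rounding of $\bC\in\cG$, Eq.\ (\ref{eq:round}) gives some $t\neq1$ with $N_t(\bC)^2\leq\gamma^2/4+O(\Lambda^2/m)$. The upper bound over $\cG$ follows from Eq.\ (\ref{eq:D}) and $N_1\leq1$.

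The weights $\bW_{[m]\setminus\{1\}}$ have $z_1=1$ and $z_t=1/2$ for $t\neq1$. Since $K_{1,t}=0$, they attain the bound over $\cW$ by Lemma \ref{lem:scores}(c).

For $\cG$, we first note that $1\notin T$. Otherwise $L\geq1$ and
$$1+K(T)=2+K(T\setminus\{1\})\leq1+\frac{\gamma^2(L+1)^2}4<\frac{\gamma^2(L+2)^2}4,$$
contrary to the choice of $T$. Take $\bC_U$ with $U=[m]\setminus(T\cup\{1\})$, so that $|U|/m=1-O(\Lambda/m)$. Every $t\notin U$ has $p_t(t)=1-O(\Lambda/m)$. With Lemma \ref{lem:share} and $\gamma<2$, this gives $N_s\geq\gamma/2-O(\Lambda/m)$ for all $s$. For $s\neq1$ we have $(\bK p_s)(1)=p_s(1)\leq1/m$, because $1\notin T$. Lemma \ref{lem:share} now yields $D_{s,1}\geq\frac12+\frac{\gamma^2}8-O(\Lambda/m)$. \qed

\subsection{Proof of Lemma \ref{lem:var}}
\label{app:var}

For $\tau\in(0,1)$ write $\bar\tau=(1+\tau)/2$ and
$$\psi_\tau(x)=4\int h(x,y)\,d\mu_\tau(y)-x^2,\qquad G(\tau)=\psi_\tau(\tau)-\psi_\tau(\bar\tau)-\psi_\tau'(\bar\tau)(\tau-\bar\tau).$$
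Let $r=\sqrt{\tau^2+\bar\tau^2}$, $A=\arsinh(\tau/\bar\tau)$ and $B=(\sqrt2+\arsinh1)/2$. Elementary integration gives
\begin{align*}
G(\tau)&=2\sqrt2\Big[B\tau^2-\frac{\tau r}2+\Big(\frac{\bar\tau^2}2-\tau\bar\tau\Big)A+(1-\tau)\Big(r-\frac{\tau+\bar\tau}{\sqrt2}\Big)\Big]-\frac{(1-\tau)^2}4,\\
\cE(\mu_\tau)&=1+\frac{\tau^3}3+(1-\tau)\bar\tau^2-2(1-\tau)^2\bar\tau-\sqrt2\Big[\frac23B\tau^3+(1-\tau)(\tau r+\bar\tau^2A)\Big].
\end{align*}
We have $G(0.19)\approx0.0014$ and $G(0.20)\approx-0.0024$, so $G$ has a root $\tau_*$ between these points. Put $\sigma_*=\cE(\mu_{\tau_*})$. Evaluating the closed forms gives $\tau_*\approx0.1937$ and $\sigma_*\approx0.237525$. From now on $\tau=\tau_*$ and $\psi=\psi_{\tau_*}$.

\medskip\noindent\emph{Linearization.} Let $\mu$ be a probability measure on $[0,1]$ and let $\nu=\mu-\mu_\tau$. Since $\cE(\mu)=1+\int x^2d\mu-2\iint h\,d\mu\,d\mu$,
$$\cE(\mu)=\sigma_*-\int\psi\,d\nu-2\iint h\,d\nu\,d\nu.$$
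We use the standard representation $\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda v})\lambda^{-3/2}d\lambda$ (see \cite{bcr}). As $\nu$ has total mass zero,
$$\iint h\,d\nu\,d\nu=-\frac1{2\sqrt\pi}\int_0^\infty\Big(\int e^{-\lambda x^2/2}d\nu(x)\Big)^2\lambda^{-3/2}\,d\lambda\leq0.$$
By uniqueness of Laplace transforms, the inequality is strict unless $\nu=0$. Hence
\begin{equation}
\label{eq:tangent}
\cE(\mu)\geq\sigma_*+\int\psi\,d\mu_\tau-\int\psi\,d\mu,
\end{equation}
with equality only for $\mu=\mu_\tau$.

\medskip\noindent\emph{A convex majorant.} On $(0,1]$, the function
$$\psi''(x)=2\sqrt2\int\frac{y^2}{(x^2+y^2)^{3/2}}\,d\mu_\tau(y)-2$$
is strictly decreasing. Let $l$ be the tangent line to $\psi$ at $\bar\tau$, and let $\Delta=l-\psi$, so that $\Delta'$ is strictly convex. Because $G(\tau)=0$, we have $\Delta(\tau)=\Delta(\bar\tau)=\Delta'(\bar\tau)=0$. By Rolle's theorem, $\Delta'$ has a second zero $x_0\in(\tau,\bar\tau)$. It is therefore positive and decreasing on $(0,x_0)$, negative on $(x_0,\bar\tau)$, and positive on $(\bar\tau,1]$.

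It follows that $\Delta\geq0$ on $[\tau,1]$, that $\psi$ is convex on $[0,\tau]$, and that $\psi'(\tau)$ is less than the slope of $l$. The function $\phi$ equal to $\psi$ on $[0,\tau]$ and to $l$ on $[\tau,1]$ is thus convex and Lipschitz, and $\phi\geq\psi$. Since $\bar\tau$ is the midpoint of $[\tau,1]$,
$$\int_0^1\phi(x)\,dx=\int\psi\,d\mu_\tau.$$

If $\mu$ is the score distribution of $\bW\in\cW$, then by Lemma \ref{lem:scores}(b),
$$\int\psi\,d\mu\leq\int\phi\,d\mu\leq\frac1m\sum_{k=1}^m\phi(k/m)=\int\psi\,d\mu_\tau+O(1/m),$$
and Eq.\ (\ref{eq:tangent}) gives $\cE(\mu)\geq\sigma_*-O(1/m)$. If instead $\mu=\mu_{\tau'}$ with $\tau'\neq\tau$, then Jensen's inequality gives $\int\phi\,d\mu\leq\int_0^1\phi(x)\,dx$, and Eq.\ (\ref{eq:tangent}) gives $\cE(\mu_{\tau'})>\sigma_*$. So $\tau_*$ is the unique minimizer. \qed

\subsection{Proof of Theorem \ref{thm:stress}}
\label{app:stress}

For any weights, Eq.\ (\ref{eq:D}), $|\sqrt{1-K_{s,t}}-1|\leq K_{s,t}$ and $\avg K_{s,t}\leq\Lambda/m\leq1/20$ give
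\begin{equation}
\label{eq:S}
S=\frac{\avg\big(\sqrt{1-K_{s,t}}-\sqrt{D_{s,t}}\big)^2}{\avg(1-K_{s,t})}=\avg\big(1-\sqrt{D_{s,t}}\big)^2+O\Big(\frac\Lambda m\Big).
\end{equation}
Let $\bW\in\cW$ have score distribution $\mu$. By Lemma \ref{lem:scores}(c) and $z_sz_t\leq h_{s,t}^2\leq1$,
$$\big|\sqrt{D_{s,t}}-h_{s,t}\big|\leq\frac{|D_{s,t}-h_{s,t}^2|}{h_{s,t}}\leq K_{s,t}+\frac{3\Lambda}{mh_{s,t}}.$$
Lemma \ref{lem:scores}(b) then shows that
\begin{equation}
\label{eq:L1}
\avg\big|\sqrt{D_{s,t}}-h_{s,t}\big|=O(\Lambda/m),\qquad\text{and so}\qquad S(\bW)=\cE(\mu)+O(\Lambda/m).
\end{equation}
The lower bound over $\cW$ follows from Lemma \ref{lem:var}.

With $j=\lfloor\tau_*m\rfloor\geq3$, the scores of $\bW^*$ are
$$z_1=z_2=\frac3{2m},\qquad z_k=\frac km\quad(3\leq k\leq j),\qquad z_k=\frac{m+j+1}{2m}\quad(k>j).$$
Their distribution is within Wasserstein distance $O(1/m)$ of $\mu_{\tau_*}$, and $(1-h)^2$ is Lipschitz. Hence $S(\bW^*)=\sigma_*+O(\Lambda/m)$.

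Now let $\bC\in\cG$, and let $h_{s,t}$ and $\mu$ refer to the scores of its rounding. By Eqs.\ (\ref{eq:D}) and (\ref{eq:round}), $D_{s,t}(\bC)\leq\gamma^2(h_{s,t}^2+8\Lambda^2/m)$, so
$$\sqrt{D_{s,t}(\bC)}\leq\gamma h_{s,t}+\frac{8\Lambda^2}{mh_{s,t}}.$$
The function $x\mapsto(1-x)_+^2$ is nonincreasing and $2$-Lipschitz on $[0,\infty)$. Therefore Eq.\ (\ref{eq:S}) and Lemma \ref{lem:scores}(b) give
$$S(\bC)\geq\avg(1-\gamma h_{s,t})_+^2-O(\Lambda^2/m).$$
Since $0\leq1-h_{s,t}\leq(1-\gamma h_{s,t})_++(\gamma-1)h_{s,t}$, Minkowski's inequality gives
$$\sqrt{\avg(1-\gamma h_{s,t})_+^2}\geq\sqrt{\cE(\mu)}-(\gamma-1)\sqrt{\avg h_{s,t}^2}.$$
Finally, $\cE(\mu)\geq\sigma_*-O(1/m)$ by Lemma \ref{lem:var}, and $\avg h_{s,t}^2=\frac1m\sum_kz_k^2\leq\frac13+O(1/m)$ by Lemma \ref{lem:scores}(b). \qed

\subsection{Proof of Theorem \ref{thm:sep}}
\label{app:sep}

\subsubsection{Part (a)}

Let $\beta=\gamma^2/4-1/3>0$ and $\varepsilon=\tau_*e^{-1-3/\beta}$. If $\varepsilon m<2$, then $\bW^*$ already satisfies the claim, so assume $\varepsilon m\geq2$. Order the networks so that $T$ comes last, and let $\bC$ be the result of applying Lemma \ref{lem:share} to $\bW^*$ with $U=\{1,\ldots,\lfloor\varepsilon m\rfloor\}$.

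Put $f=(1-h)^2$, and consider the terms $(1-\sqrt{D_{s,t}})^2$ in Eq.\ (\ref{eq:S}). They are unchanged for $s,t\notin U$, and they are at most $1$ for $s,t\in U$. For $s\in U$ and $t\notin U$ we have $z_t\geq\varepsilon$, so Lemma \ref{lem:share} gives
$$\big(1-\sqrt{D_{s,t}(\bC)}\big)^2\leq f(\gamma\varepsilon/2,z_t)+O(\epsilon_{s,t}/\varepsilon).$$
Because $|U|\leq\varepsilon m$, these errors contribute $O(\Lambda/m)$ to the average. Comparing with $\bW^*$ through Eq.\ (\ref{eq:L1}), and using $1-f\leq2\varepsilon$ on $[0,\varepsilon]^2$, we obtain
$$S(\bC)-\sigma_*\leq2\varepsilon^3+2\int_{(\varepsilon,1]}\int_0^\varepsilon\big[f(\gamma\varepsilon/2,y)-f(x,y)\big]\,dx\,d\mu_{\tau_*}(y)+O\Big(\frac\Lambda m\Big).$$
As a function of $x^2$, $f(x,y)$ is convex with derivative $\frac12(1-1/h(x,y))$. For $x\leq\varepsilon\leq y$, this derivative is at most $\frac12(1-1/y)\leq0$. By Jensen's inequality, the inner integral is at most
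$$\varepsilon\big[f(\gamma\varepsilon/2,y)-f(\varepsilon/\sqrt3,y)\big]\leq\frac{\beta\varepsilon^3}2\Big(1-\frac1y\Big).$$
Keeping only $y\in(\varepsilon,\tau_*]$ in the outer integral gives
$$S(\bC)-\sigma_*\leq\varepsilon^3\Big[2-\beta\Big(\log\frac{\tau_*}\varepsilon-1\Big)\Big]+O\Big(\frac\Lambda m\Big)=-\varepsilon^3+O\Big(\frac\Lambda m\Big),$$
as required. \qed

\subsubsection{Part (b)}

For each two-element subset $\{i,j\}$ of $[g]$, give three networks the label $\{i,j\}$. The remaining networks are unlabeled. Given the latent positions, treat each vertex pair independently as follows. Draw independent Bernoulli variables $B_1,\ldots,B_g$ with that pair's edge probability, and draw a uniformly random ranking of $[g]$. A network labeled $\{i,j\}$ uses $B_i$ as its edge indicator if $i$ outranks $j$, and uses $B_j$ otherwise. Each unlabeled network uses its own independent Bernoulli variable with the same probability.

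This is a JRDPG model. The correlation between two networks is the probability that they use the same variable. It equals $1$ for equal labels, $1/3$ for labels sharing one element, and $0$ for all other distinct networks. Thus $\bR=\bK$ has range $\Lambda=3+2(g-2)<2g$.

Split $[m]$ into $g$ classes of equal size. Let $u_{i,j}$ be the uniform probability vector on the three networks labeled $\{i,j\}$. Set $c_{k,\ell}=(e_k+e_\ell)/2$ if $k$ and $\ell$ are in the same class, and $c_{k,\ell}=u_{i,j}$ if they are in distinct classes $i$ and $j$. For $q\neq k$,
$$mp_k(q)\leq\frac m{3g}+\frac12<\frac m{2g}+\frac12\leq mp_k(k),$$
so these weights belong to $\cG$.

For $k$ in class $i$, the vector $p_k$ is $\frac1g\sum_{j\neq i}u_{i,j}$ plus a nonnegative vector of total mass $1/g$. Since $\langle u_{i,j},u_{i,j'}\rangle_K=1/3$ for $j\neq j'$, we get $N_k^2=\frac13+O(1/g)$. For $i\neq i'$, only $O(g)$ choices of $(j,j')$ make $\{i,j\}$ and $\{i',j'\}$ intersect, so $\langle p_s,p_t\rangle_K=O(1/g)$ whenever $s$ and $t$ are in different classes. Hence $D_{s,t}=\frac13+O(1/g)$ for all but a fraction $1/g$ of the pairs. As $\Lambda/m=O(1/g)$, Eq.\ (\ref{eq:S}) gives $S(\bC)=(1-1/\sqrt3)^2+O(1/g)$. \qed

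\end{document}
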